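\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bJ}{\mathbf{J}}

\title{Learning without Recall:\\ Calibration, Random Imitation and the Cost of Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents on a finite network who pool their neighbors' latest beliefs and then apply Bayes rule to a new private signal. The pooling rules are arbitrary continuous rules, which may be randomized and tailored to the network. We call them rational if beliefs are calibrated whatever the distributions of the signals, which are conditionally independent and may change over time. For three or more states we determine all rational rules on every network. Among time-invariant rules, only one kind is rational and learns every globally identifiable truth: each agent adopts the belief of a single neighbor, drawn from an irreducible stochastic matrix. Log-linear learning is the average of this rule. For two states the same conclusion holds for deterministic rules and for rules that must work on every network. For any number of states, and even with time-varying rational rules, the slowest agent learns no faster than an observer who reads one signal per period. With identically distributed signals this is her rate in isolation, whereas on connected undirected networks a little more recall multiplies the rate by the number of agents.
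\end{abstract}

\section{Introduction \& Background}

An agent who hears the beliefs of several neighbors cannot simply add up their evidence, because they may have drawn on the same sources. A Bayesian agent resolves this by remembering what she has heard and reasoning about how it was produced. The Learning without Recall model of \cite{RJa} asks how much of this rationality survives when she can do neither. Its agents reuse the first-period Bayesian update at every step, with priors that may be random and time-varying. Different priors give different rules. These include the geometric averaging of beliefs, the passing of beliefs around a directed circle \citep{RJb}, and the adoption of a randomly chosen neighbor's belief \citep{RSJ}. The model does not say which priors make the resulting beliefs correct probabilities.

The literature that descends from \cite{DeGroot} has mostly asked a different question, namely whether a given rule converges to the truth; see \cite{JMST}, \cite{Kayaalp} and \cite{Oukaci}. \cite{MTJ} derive log-linear and linear rules from imperfect recall together with axioms on the form of the rule. These axioms do not require beliefs to be correct. Exact Bayesian inference from the previous period's beliefs is studied by \cite{DH}, whose agents know that signals are Gaussian. They find that symmetric networks gain fewer than two signals per period. \cite{HST} and \cite{Brandl} bound the speed of learning when agents have perfect recall but observe only coarse actions.

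This paper determines what a memoryless agent can do if her beliefs are to be Bayesian and she does not know how informative the signals behind her neighbors' reports were. We use the weakest test of being Bayesian, which is calibration: among the occasions on which she gives a state probability $p$, it is true with probability $p$. Every posterior, given any information at all, passes this test. We call a profile of continuous memoryless rules \emph{rational} if it passes the test for all distributions of the conditionally independent signals, stationary or not. There are three results.
\begin{enumerate}
\item With at least three states, or with deterministic rules, a profile is rational if and only if each agent applies the first-period Bayesian update to a selection of reports, the probability of a selection depends only on the selected reports, and no signal is counted twice (Theorem~\ref{thm:all}).
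\item Under the same hypothesis, on any given network, a time-invariant profile is rational and learns every globally identifiable truth if and only if it is the random-neighbor rule with an irreducible matrix (Theorem~\ref{thm:unique}). Expected log-beliefs then follow the log-linear rule. A deterministic solution exists exactly when the network has a directed Hamiltonian cycle. For two states, imitation is also forced on randomized rules that must work on every network (Proposition~\ref{prop:two}).
\item With any number of states and any rational profile, time-varying or not, the slowest agent learns no faster than an observer who reads one signal per period (Theorem~\ref{thm:speed}). The bound is sharp on connected undirected networks with self-loops.
\end{enumerate}
Thus the circle and the random walk, which appear in \cite{RJa} as tractable special cases, are under these hypotheses the only time-invariant solutions. Log-linear learning acquires a foundation that assumes no separability, monotonicity or unanimity.

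The closest static results concern forecast aggregation. \cite{DDM} study which pooling formulas are compatible with some joint distribution of the forecasts, and \cite{RG} show that nontrivial linear pools of distinct calibrated forecasts are not calibrated. Here the rule is arbitrary, and it faces only the correlations that the network itself generates. The selection property in the first result is the ``missing at random'' condition of \cite{Rubin}, and its sufficiency is his ignorability principle. Known converses, such as that of \cite{GH}, assume that the belief is obtained by conditioning and is correct about all the unobserved data. We assume neither, and our converse is in fact false for two states. The second result resembles the random dictatorship theorem of \cite{Gibbard}, with calibration in place of incentives.

\section{The Model of Rational Learning without Recall}

\paragraph{Notation.} The agents $[n]=\{1,\ldots,n\}$ are the vertices of a directed graph, and agent $i$ hears the agents in $\Nb(i)$. We allow $i\in\Nb(i)$, which means that she recalls her last belief. The states are $\Theta=\{0,1,\ldots,k\}$ with $k\geq1$. Let $V=\mathbb{R}^k$ with the maximum norm. The coordinates of $x\in V$ are $x(1),\ldots,x(k)$, and we put $x(0)=0$. For a finite tuple $x=(x_u)_{u\in N}\in V^N$ and $A\subseteq N$, we write $x|_A$ for the restriction and $\Sigma_Ax=\sum_{u\in A}x_u$ for the subset sum, with $\Sigma_\emptyset x=0$. The tuple is \emph{separated} if its subset sums are distinct. Separated tuples form an open set of full Lebesgue measure. Random variables are in boldface.

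\paragraph{Signals and Environment.} The state $\boldsymbol\theta$ is drawn from a common prior $\nu$ of full support, and $\PP_a$ is the probability given $\boldsymbol\theta=a$. At each time $t\geq0$ agent $i$ receives a signal from a finite set, with positive likelihoods $\ell_{i,t}(\cdot\mid a)$. Given the state, all signals are independent. We identify a signal $s$ with its vector of log-likelihood ratios
\[
\blam_{i,t}(a)=\log\frac{\ell_{i,t}(s\mid a)}{\ell_{i,t}(s\mid 0)} .
\]
Its law in state $0$ is an \emph{experiment}: a finitely supported probability $p$ on $V$ such that $p^a(x):=e^{x(a)}p(x)$ is a probability for every $a$. The law in state $a$ is then $p^a$. The point mass $\delta_0$ is the uninformative experiment.

An \emph{environment} assigns an experiment to each pair $(i,t)$. It is \emph{stationary} if the experiments do not depend on $t$. In a stationary environment with true state $\theta$, let $D_i(\check\theta)=D_{KL}(\ell_i(\cdot\mid\theta)\,\|\,\ell_i(\cdot\mid\check\theta))$. The truth is \emph{globally identifiable} if $\sum_iD_i(\check\theta)>0$ for all $\check\theta\neq\theta$.

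\paragraph{Beliefs.} We record the belief $\bmu_{i,t}$ of agent $i$ by its log-odds net of the prior,
\[
\bphi_{i,t}(a)=\log\frac{\bmu_{i,t}(a)}{\bmu_{i,t}(0)}-\log\frac{\nu(a)}{\nu(0)} .
\]
A \emph{rule} $K_{i,t}$ maps each tuple of reports $y\in V^{\Nb(i)}$ to a probability measure $K_{i,t}(y,\cdot)$ on $V$. Throughout, rules are continuous in $y$ for the topology of weak convergence. Beliefs start from $\bphi_{i,0}=\blam_{i,0}$ and evolve by
\begin{equation}\label{eq:update}
\bphi_{i,t}=\mathbf{z}_{i,t}+\blam_{i,t},\qquad
\mathbf{z}_{i,t}\sim K_{i,t}\big((\bphi_{j,t-1})_{j\in\Nb(i)},\cdot\big),
\end{equation}
where each draw uses fresh independent randomness. The agent thus forms a pooled belief from the reports and applies Bayes rule to her signal. In the terms of \cite{RJa},
\[
\mathbf{z}_{i,t}=\boldsymbol\gamma_{i,i}+\sum_{j\in\Nb(i)\setminus\{i\}}(\bphi_{j,t-1}-\boldsymbol\gamma_{i,j}),
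\]
where the $\boldsymbol\gamma$'s are the priors that she imputes, in the same coordinates. So \eqref{eq:update} covers every choice of random and time-varying priors that depends continuously on the current reports. A profile of rules is \emph{time-invariant} if $K_{i,t}=K_i$, and \emph{deterministic} if every $K_{i,t}(y,\cdot)$ is a point mass.

\paragraph{Rationality and Learning.} A profile is \emph{rational} if, in every environment and for all $i$, $t$ and $a$,
\begin{equation}\label{eq:rational}
\PP\{\boldsymbol\theta=a\mid\bmu_{i,t}\}=\bmu_{i,t}(a)\quad\text{almost surely.}
\end{equation}
The rules may depend on the network but not on the environment, as is the case for the usual linear and log-linear rules. A profile \emph{learns} if $\bmu_{i,t}(\theta)\to1$ for all $i$, $\PP_\theta$-almost surely, whenever the environment is stationary and $\theta$ is globally identifiable.

\section{Analysis of Rational Updates \& Their Learning Rates}

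We begin by writing \eqref{eq:rational} as a linear identity. By Bayes rule, it says that the law of $\bphi_{i,t}$ under $\PP_a$ has density $z\mapsto e^{z(a)}$ with respect to its law under $\PP_0$. Accordingly, call a probability kernel $Q$ from $V^N$ to $V$ \emph{calibrated} if, for all experiments $(p_u)_{u\in N}$, all states $a$ and all bounded Borel sets $B$,
\begin{equation}\label{eq:cal}
\sum_{x\in V^N}\ \prod_{u\in N}p_u(x_u)\int_B\big(e^{\Sigma_Nx(a)}-e^{z(a)}\big)\,Q(x,dz)=0 .
\end{equation}
A profile is rational exactly when, for all $i$ and $t$, the kernel that maps the signals up to time $t$ to $\bphi_{i,t}$ is calibrated.

Each rule $K_{i,t}$ of a rational profile is itself calibrated. Indeed, when all signals are uninformative, \eqref{eq:rational} forces every $\bphi_{j,s}$ to vanish. If we then make only the signals $\blam_{j,t-1}$, $j\in\Nb(i)$, informative, the reports that $i$ hears equal these signals and $\bphi_{i,t}=\mathbf{z}_{i,t}$.

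Call a set $T\subset V$ of $k+1$ points a \emph{frame} if the vectors $(e^{x(1)},\ldots,e^{x(k)})$, $x\in T$, span a simplex with $(1,\ldots,1)$ in its interior. Frames exist in every neighborhood of $0$, and a small perturbation of a frame is a frame. A frame is the support of an experiment. So is $T\cup\{x\}$ for any $x\in V$, as one sees by giving $x$ a small weight. By averaging, every finite set lies in the support of an experiment. The linear span of the experiments is therefore
\[
U=\Big\{\text{finitely supported signed measures }\rho:\ \sum_x\rho(x)e^{x(a)}\text{ does not depend on }a\in\Theta\Big\}.
\]
Since \eqref{eq:cal} is linear in each $p_u$, it extends to all $p_u\in U$.

Linearity also shows that our definition needs very little ignorance. Fix a nominal environment $(p^*_{i,t})$ and $0<\epsilon<1$. The experiments $(1-\epsilon)p^*_{i,t}+\epsilon p$ span $U$. Hence a profile that is calibrated under all $\epsilon$-contaminations of one environment is rational.

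The first lemma says that a calibrated kernel can only keep or discard each of its inputs.

\begin{lemma}\label{lem:sums}
If $Q$ is calibrated, then for every $x\in V^N$ the measure $Q(x,\cdot)$ is supported on the subset sums of $x$.
\end{lemma}

\begin{proof}
Let $z^*$ not be a subset sum of $x$. Choose $\delta>0$ so that every subset sum is farther than $(|N|+1)\delta$ from $z^*$, and let $B$ be the ball of radius $\delta$ around $z^*$. It suffices to show that $Q(x,B)=0$. Take a frame $T$ within distance $\delta$ of $0$. For $A\subseteq N$ let
\[
X_A=\{x': x'_u=x_u\text{ for }u\in A,\ x'_u\in T\text{ for }u\notin A\}.
\]
If $Q(x,B)>0$, there is a minimal set $A$ such that $Q(x',B)>0$ for some $x'\in X_A$. Apply \eqref{eq:cal} with experiments whose support is $T\cup\{x_u\}$ for $u\in A$ and $T$ for $u\notin A$. Their product has support $\bigcup_{A'\subseteq A}X_{A'}$, so by minimality only points of $X_A$ contribute. Choose $a$ with $|\Sigma_Ax(a)-z^*(a)|>(|N|+1)\delta$. For all $x'\in X_A$ and $z\in B$, the number $\Sigma_Nx'(a)-z(a)$ has the same strict sign. The left side of \eqref{eq:cal} is then nonzero, a contradiction.
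\end{proof}

In particular, a geometric average of two or more reports is never a rational rule. For separated $x$, let
\[
w_A(x)=Q(x,\{\Sigma_Ax\})
\]
be the probability that $A$ is \emph{selected}. These numbers sum to one. If $Q$ is continuous, they are continuous on the separated tuples. The next lemma says that the act of discarding inputs carries no information about the state.

\begin{lemma}\label{lem:anc}
Let $Q$ be calibrated. Fix $A\subseteq N$ and $x|_A$, put $M=N\setminus A$, and let $\rho_u\in U$ for $u\in M$. Suppose that $(x|_A,x')$ is separated for every $x'$ in the support of $\bigotimes_{u\in M}\rho_u$. Then
\[
\sum_{x'\in V^M}w_A(x|_A,x')\prod_{u\in M}e^{x'_u(a)}\rho_u(x'_u)
\]
does not depend on $a\in\Theta$.
\end{lemma}

\begin{proof}
Put $z=\Sigma_Ax$. For $u\in A$ take an experiment $p_u$ with support $T_u\cup\{x_u\}$. Choose the frames $T_u$ generically, so that on the support of the whole product no subset sum that uses a frame point equals $z$. By separation, a subset sum that uses no frame point equals $z$ only if the subset is $A$. Now apply \eqref{eq:cal} with $B=\{z\}$. By Lemma~\ref{lem:sums} only the tuples $(x|_A,x')$ contribute. Dividing by $e^{z(a)}\prod_{u\in A}p_u(x_u)$ shows that the displayed sum is the same for $a$ and for $0$.
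\end{proof}

It is natural to guess that $w_A$ must then ignore the discarded inputs. With two states this is false. The function $g(x)=\tanh(x/2)$ satisfies $\EE_1g=-\EE_0g$ for every experiment, so $g(x_2)g(x_3)$ has the same mean in both states. The kernel that returns $x_1$ with probability
\begin{equation}\label{eq:tanh}
\tfrac12\big(1+g(x_1)g(x_2)g(x_3)\big),
\end{equation}
and $x_2$ otherwise, is therefore calibrated. A third state eliminates all such examples. The last step of the proof is an annihilator-ideal argument of the kind used by \cite{KS}.

\begin{lemma}\label{lem:mar}
Let $Q$ be calibrated and continuous. If $|\Theta|\geq3$, or if $Q$ is deterministic, then on the separated tuples $w_A(x)$ depends only on $x|_A$.
\end{lemma}

\begin{proof}
Fix a separated $x|_A$, and put $M=N\setminus A$ and $g=w_A(x|_A,\cdot)$. The function $g$ is bounded and continuous on an open subset of $V^M$ of full measure. We must show that it is constant. By continuity, an identity among translates of $g$ that holds almost everywhere holds wherever its terms are defined.

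Suppose first that $k\geq2$. Let $S_{u,h}$ translate the variable $u$ by $h\in V$, and let $\Delta_{u,h}=S_{u,h}-1$. We prove by downward induction on the nonempty set $I\subseteq M$ that
\begin{equation}\label{eq:diff}
\prod_{u\in I}\Delta_{u,h_u}\,g=0\quad\text{a.e., for all }(h_u)\in V^I .
\end{equation}
The case of singletons $I$ gives the lemma. By the induction hypothesis, the left side of \eqref{eq:diff} does not depend on the variables in $M\setminus I$.

\emph{Step 1: \eqref{eq:diff} holds when all $h_u$ are orthogonal to one nonzero $\alpha\in\mathbb{N}_0^k$.} For $\beta\in\mathbb{N}_0^k$ let $|\beta|$ be the sum of its entries and $e_\beta(x)=\exp(\beta\cdot\Sigma_Ix)$. Define
\[
R_u=\prod_{|\beta|\leq|\alpha|}\big(S_{u,h_u}-e^{\beta\cdot h_u}\big),\qquad R=\prod_{u\in I}R_u .
\]
The operator $R_u$ annihilates $e^{\beta\cdot x_u}$ whenever $|\beta|\leq|\alpha|$. Fix $|\beta|<|\alpha|$ and a generic point $x|_I$. The functional that multiplies a function of $x_u$ by $e^{\beta\cdot x_u}$, applies $R_u$, and evaluates at $x_u$ is integration against a finitely supported signed measure $\rho_u$. For every $a\in\Theta$, the measure $\rho_u^a(x)=e^{x(a)}\rho_u(x)$ has total mass zero. In particular $\rho_u\in U$.

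Apply Lemma~\ref{lem:anc} with these $\rho_u$ for $u\in I$, and with experiments of generic support for $u\in M\setminus I$. Since each $\rho_u^a$ has mass zero, the integral of $g$ against $\bigotimes_{u\in I}\rho_u^a$ is a linear combination of the differences in \eqref{eq:diff}. It does not depend on the remaining variables, so integrating them out changes nothing. The lemma therefore gives $R(e_{\beta'}g)=R(e_\beta g)$ whenever $\beta'$ is $\beta$ plus a unit vector. Passing from $0$ to $\alpha$ in unit steps, we get $R(e_\alpha g)=Rg$.

Because $\alpha\cdot h_u=0$, we also have $R(e_\alpha g)=e_\alpha Rg$. As $e_\alpha\neq1$ almost everywhere, $Rg=0$. For a translation $S$ and a positive $c\neq1$, the operator $S-c$ is injective on $L^\infty$. Moreover $(S-1)^2f=0$ implies $(S-1)f=0$ for bounded $f$, since $S^mf=f+m(S-1)f$. The factors of $R$ commute, so they can be removed until only $\prod_{u\in I}\Delta_{u,h_u}$ remains.

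\emph{Step 2: arbitrary $h_u$.} Since $k\geq2$, there are $|I|+1$ pairwise nonparallel vectors in $\mathbb{N}_0^k$. Let $H_0,\ldots,H_{|I|}$ be their orthogonal hyperplanes; any two of them span $V$. In the commutative algebra generated by the translations, let $\mathfrak p$ be a prime ideal containing the annihilator of $g$. For each $s$ there is a $u\in I$ with $\Delta_{u,h}\in\mathfrak p$ for all $h\in H_s$. Otherwise Step 1 would give a product that lies in $\mathfrak p$ although none of its factors does. Some $u$ serves two values of $s$. The set $\{h:\Delta_{u,h}\in\mathfrak p\}$ is an additive group, so for this $u$ it is all of $V$.

Thus the operator in \eqref{eq:diff} lies in every such prime ideal, and so a power of it annihilates $g$. Removing repeated factors as in Step 1 proves \eqref{eq:diff}.

Finally, suppose that $k=1$ and $Q$ is deterministic. Then $g$ takes values in $\{0,1\}$ and is locally constant. Take a box $\prod_{u\in M}\{x_u^-,x_u^+\}$ in its domain, with $x_u^-<0<x_u^+$. Each pair supports a unique experiment. Let $s_u<s'_u$ be the probabilities of $x_u^+$ in the two states. By Lemma~\ref{lem:anc}, $G(s)=G(s')$, where $G$ is the multilinear polynomial that interpolates $g$ on the box. Moving the box slightly leaves $G$ unchanged while $(s,s')$ covers an open set. So $G$ is constant, and $g$ is constant on the box. A box through one generic point has a vertex whose signs are opposite to those of any second generic point, and that vertex shares a box with the second point. Hence $g$ is constant.
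\end{proof}

\subsection{Agents who Select among Reports}

We now return to the network. Suppose that each agent selects a set $\bJ_{i,t}\subseteq\Nb(i)$ and updates by
\begin{equation}\label{eq:select}
\bphi_{i,t}=\blam_{i,t}+\sum_{j\in\bJ_{i,t}}\bphi_{j,t-1} .
\end{equation}
This is the first-period Bayesian update, applied to the selected reports. The \emph{ancestry} of $(i,t)$ is the multiset consisting of $(i,t)$ and, if $t\geq1$, the ancestries of $(j,t-1)$ for $j\in\bJ_{i,t}$. Then $\bphi_{i,t}$ is the sum of the signals over the ancestry. There is \emph{no double counting} if no ancestry has a repeated element. Call an array of signal values \emph{generic} if no nontrivial integer combination of them vanishes.

\begin{lemma}\label{lem:disjoint}
Run a rational profile, with any number of states, on generic signal values. Almost surely every tuple of reports is separated, \eqref{eq:select} holds for unique sets $\bJ_{i,t}$, and there is no double counting.
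\end{lemma}

\begin{proof}
Argue by induction on $t$. The report $\bphi_{j,t-1}$ is $\blam_{j,t-1}$ plus a sum of earlier signals, so the reports are separated. Lemma~\ref{lem:sums} for $K_{i,t}$ gives \eqref{eq:select}. Lemma~\ref{lem:sums} for the kernel from all signals to $\bphi_{i,t}$ shows that $\bphi_{i,t}$ is a subset sum of the signals. By genericity, every multiplicity in the ancestry is at most one.
\end{proof}

Combining the lemmas gives the following characterization.

\begin{theorem}\label{thm:all}
Fix any directed network. Suppose that $|\Theta|\geq3$ or that the rules are deterministic. A profile is rational if and only if there are continuous functions $w_{i,t,J}:V^J\to[0,1]$, for $J\subseteq\Nb(i)$, such that
\begin{enumerate}
\item[(a)] $K_{i,t}(y,\cdot)=\sum_J w_{i,t,J}(y|_J)\,\delta_{\Sigma_Jy}$ for all $y$;
\item[(b)] when the selections are drawn with these probabilities, then for all signal values there is almost surely no double counting.
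\end{enumerate}
Conditions (a) and (b) are sufficient for every $|\Theta|\geq2$.
\end{theorem}

\begin{proof}
Let the profile be rational, and drop the indices $i,t$. By Lemmas~\ref{lem:sums} and~\ref{lem:mar}, (a) holds for separated $y$, with functions $w_J$ defined on the separated tuples of $V^J$. We show that they extend continuously.

For $I\subseteq\Nb(i)$ put $F_I=\sum_{J\subseteq I}w_J$, and let $y|_I$ range over a ball of radius $r$. Fix the other reports, separated and with first coordinates so large that every subset sum that uses one of them has norm above $2nr$. Let $\chi$ be continuous, equal to $1$ on the ball of radius $nr$ and to $0$ outside the ball of radius $2nr$. Then $\int\chi(z)K(y,dz)$ is continuous in $y|_I$ and equals $F_I$ on a dense set. So $F_I$ extends continuously to $V^I$, and by M\"obius inversion so does each $w_J$. Now (a) holds for all $y$ by continuity.

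The probability of any finite pattern of selections is a continuous function of the signal values. If the pattern counts a signal twice, this function vanishes on the generic values by Lemma~\ref{lem:disjoint}, and hence everywhere. This proves (b).

Conversely, assume (a) and (b), and fix $(i,t)$. Let $\tau$ be a possible list of the selections made throughout its ancestry, and let $A$ be that ancestry. Given all the signals $x$, the probability of $\tau$ is the product of the corresponding weights, as one sees by conditioning on the selections in order of time. Each weight is evaluated at selected reports, which are sums of signals in $A$. The product is therefore a function $W_\tau(x|_A)$, and
\[
\PP_a\{\tau,\ x|_A\}=e^{\Sigma_Ax(a)}\,W_\tau(x|_A)\prod_{v\in A}p_v(x_v).
\]
By (b), $\bphi_{i,t}=\Sigma_Ax$. So $\bmu_{i,t}$ is the posterior given $(\tau,x|_A)$, and \eqref{eq:rational} follows.
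\end{proof}

\subsection{Agents who Repeat One Rule}

Let $P$ be a row-stochastic matrix with $P_{ij}=0$ for $j\notin\Nb(i)$. Under \emph{random imitation} with matrix $P$, agent $i$ draws one neighbor $j$ with probability $P_{ij}$, regardless of the reports, and sets $\bphi_{i,t}=\bphi_{j,t-1}+\blam_{i,t}$. This is the rule of \cite{RSJ}, who obtained its rate. The new statement below is that there is no other.

\begin{theorem}\label{thm:unique}
Fix any directed network. Suppose that $|\Theta|\geq3$ or that the rules are deterministic. A time-invariant profile is rational and learns if and only if it is random imitation with an irreducible matrix $P$. In that case the averages $\bar\bphi_{i,t}=\EE\{\bphi_{i,t}\mid\text{all signals}\}$ obey the log-linear rule
\begin{equation}\label{eq:loglinear}
\bar\bphi_{i,t}=\sum_jP_{ij}\,\bar\bphi_{j,t-1}+\blam_{i,t}.
\end{equation}
Moreover, if $\pi$ is the stationary distribution of $P$, then in every stationary environment
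\begin{equation}\label{eq:rate}
\lim_{t\to\infty}\frac1t\log\frac{\bmu_{i,t}(\theta)}{\bmu_{i,t}(\check\theta)}=\sum_j\pi_jD_j(\check\theta)\quad\PP_\theta\text{-almost surely.}
\end{equation}
\end{theorem}

\begin{proof}
Suppose that the profile is rational and learns. The weights of Theorem~\ref{thm:all} are determined by the rules, so they do not depend on time. The weight $w_{i,\emptyset}$ is a constant. It must be zero, since otherwise $\bphi_{i,t}$ would equal the bounded variable $\blam_{i,t}$ infinitely often.

We trace ancestries backward. A \emph{chain} is a sequence of sets of agents $S_0=\{i\},S_1,\ldots,S_r$, together with vectors $y^s\in V^n$ and sets $J^s_u\subseteq\Nb(u)$ for $1\leq s\leq r$ and $u\in S_{s-1}$, such that
\[
w_{u,J_u^s}\big(y^s|_{J_u^s}\big)>0,\qquad S_s=\bigcup_{u\in S_{s-1}}J_u^s .
\]
Every chain can be realized. For $1\leq s\leq r$, give agent $u\in S_s$ the signal $y^s_u-\Sigma_{J_u^{s+1}}y^{s+1}$ at time $r-s$, where the sum is omitted for $s=r$. As long as the prescribed selections are made, her report at that time is $y_u^s$. The weights depend only on the selected reports, so all the prescribed selections are made with positive probability. By (b), each of the unions that define the $S_s$ is therefore disjoint.

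Call a set \emph{widest} if it is the last set of a chain and has the largest size among all such sets. Extend a chain that ends in a widest set $S$ by one step, using any $y\in V^n$ and any selections that have positive probability at $y$. These selections are nonempty and disjoint, and their union has at most $|S|$ elements. Hence they are all singletons, and their union is again widest.

It follows that every $u\in S$ has $w_{u,J}\equiv0$ for $|J|\neq1$. Then $\sum_jw_{u,\{j\}}(y_j)=1$ for all $y$, so each $w_{u,\{j\}}$ is a constant $P_{uj}$. Also, if $P_{uj}>0$, then $j$ belongs to a widest set. The union $C$ of all widest sets is thus a nonempty set of agents who imitate only one another.

Any nonempty set with this property is all of $[n]$. Otherwise, give an agent outside it signals that distinguish all states, and make all other signals uninformative. The truth is then globally identifiable, but the agents in the set keep their prior forever. So $C=[n]$, and $P$ is irreducible.

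Conversely, random imitation is rational by Theorem~\ref{thm:all}, and \eqref{eq:loglinear} follows by averaging over the draws. We have $\bphi_{i,t}=\sum_{s=0}^t\blam_{\mathbf{i}_s,t-s}$, where $(\mathbf{i}_s)$ is a Markov chain with matrix $P$ that starts at $i$ and is independent of the signals. The occupation frequencies of a finite irreducible chain deviate from $\pi$ by any fixed amount with exponentially small probability. Hoeffding's inequality given the chain and the Borel--Cantelli lemma now yield \eqref{eq:rate}, and hence learning.
\end{proof}

The two time-invariant log-linear rules of \cite{RJa} are instances of \eqref{eq:loglinear}. In one the imitated neighbor is drawn uniformly, and in the other the agent keeps her own belief with a fixed probability. So these rules describe the average behavior of rational agents, although an individual who averages two or more reports is not calibrated. Note also that when all agents have the same stationary experiment, each belief in Theorem~\ref{thm:unique} has exactly the distribution that it would have in isolation.

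An irreducible stochastic matrix with entries in $\{0,1\}$ is a single cycle through all the agents. This gives the following.

\begin{corollary}
For any $|\Theta|\geq2$, a network admits a deterministic time-invariant profile that is rational and learns if and only if it has a directed Hamiltonian cycle. Every such profile passes beliefs around a Hamiltonian cycle and ignores all other links.
\end{corollary}

For randomized rules and two states, example \eqref{eq:tanh} shows that Lemma~\ref{lem:mar} is unavailable. The conclusion is restored if the agents do not know the network.

\begin{proposition}\label{prop:two}
Let $|\Theta|=2$. Suppose that every agent with $d$ neighbors applies the same time-invariant rule $K_d$ to their reports, listed by label. If the resulting profile is rational and learns on every strongly connected network, then for each $d$ there is a probability vector $(c_j)$ such that $K_d(y,\cdot)=\sum_{j=1}^dc_j\delta_{y_j}$.
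\end{proposition}

\begin{proof}
We use one observation repeatedly. If a function has the same mean in both states under the experiment supported on $\{x^-,x^+\}$, with $x^-<0<x^+$, then it takes the same value at these two points. With Lemma~\ref{lem:anc}, this shows that the weight $w_\emptyset$ of $K_1$ is constant. Learning on a directed circle makes it zero. So an agent with one neighbor copies her.

For $d\geq2$ build the following network. Take a path $o_1\to\cdots\to o_d$. For each $l<d$, attach to $o_l$ an outgoing path of $d-l$ new agents that ends in $b_l$, and put $b_d=o_d$. A last agent $i$ hears $b_1,\ldots,b_d$, and $o_1$ hears $i$. All the reports that $i$ uses at time $d$ contain the signal $\blam_{o_1,0}$. By Lemma~\ref{lem:disjoint} and continuity, $K_d(y,\cdot)$ is supported on $\{0,y_1,\ldots,y_d\}$.

Fix $l<d$. Let the only informative signals be $\blam_{o_m,m-1}$ for $1\leq m\leq d$, with partial sums $\sigma_1,\ldots,\sigma_d$, and $x'=\blam_{b_l,d-1}$. The reports are $y_l=\sigma_l+x'$ and $y_m=\sigma_m$ for $m\neq l$. Apply Lemma~\ref{lem:anc} to the kernel from these $d+1$ signals to $\bphi_{i,d}$, with $A$ the first $d$ of them. Selecting $A$ means copying $b_d$. By the observation, for generic $\sigma$ its probability does not depend on $x'$. Since $l$ was arbitrary, $w_{\{d\}}$ is almost everywhere a function of $y_d$ alone. Relabeling the agents gives $w_{\{j\}}(y)=f_j(y_j)$ almost everywhere, for every $j$.

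Now $w_\emptyset=1-\sum_jf_j(y_j)$. Lemma~\ref{lem:anc} for $K_d$ and $A=\emptyset$ gives $\sum_j(\EE_1f_j-\EE_0f_j)=0$ for almost all two-point experiments. If the supports of all but one experiment shrink to $0$, their terms tend to zero. The observation then shows that each $f_j$ is almost everywhere constant. So $w_\emptyset$ is constant, and learning makes it zero. Continuity extends the formula to all $y$.
\end{proof}

\subsection{Agents with Time-Varying Priors}

Agents who know the network and the date can do more than imitate. For example, on a complete network with self-loops they can learn separately for a long time and then add up their reports once. We now show that no such scheme raises the long-run rate of all agents. In a stationary environment with truth $\theta$, let
\[
\mathbf{r}_i=\liminf_{t\to\infty}-\frac1t\log\big(1-\bmu_{i,t}(\theta)\big),\qquad
R^*=\max_{\pi}\ \min_{\check\theta\neq\theta}\ \sum_i\pi_iD_i(\check\theta),
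\]
where $\pi$ ranges over the probability vectors on $[n]$. Thus $R^*$ is the rate of an observer who reads one signal per period and divides her attention optimally. Changing the reference state is a linear change of coordinates in $V$, so we take $\theta=0$.

The difficulty is to rule out agents who favor whichever report has been luckiest. For any number of states, calibration prevents this once all reports are confident. For $0<\varepsilon\leq1$ let $Y_\varepsilon=\{y\in V:\sum_{a\geq1}e^{y(a)}<\varepsilon\}$.

\begin{lemma}\label{lem:corner}
Let $Q$ be a continuous calibrated kernel with $d$ inputs. Then
\[
\sum_{j=1}^d\ \sup\big\{w_{\{j\}}(y):y\in Y_\varepsilon^d\text{ separated}\big\}\leq1+2d^2\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $y,y'\in Y_\varepsilon^d$ be separated, with $y_j=y'_j$. For $u\neq j$, $a\geq1$ and a large $L$, let $b_{u,a}\in V$ have $a$-th coordinate $\log(1+L)$ and all other coordinates zero. Weights proportional to $1$ on $y_u$ and to $(1-e^{y_u(a)})/L$ on $b_{u,a}$ define an experiment $p_u$. Define $p_u'$ from $y_u'$ in the same way. Their supports are frames, so we may move the points $b_{u,a}$ slightly to meet the separation hypothesis of Lemma~\ref{lem:anc}. As $L\to\infty$,
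\[
p_u(y_u)\to1,\qquad p_u^1(b_{u,1})\to1-e^{y_u(1)}>1-\varepsilon .
\]
Comparing states $0$ and $1$ in Lemma~\ref{lem:anc}, we find that $w_{\{j\}}(y)$ is within $d\varepsilon+o(1)$ of $w_{\{j\}}(y_j,(b_{u,1})_{u\neq j})$. The same holds for $y'$. Hence $|w_{\{j\}}(y)-w_{\{j\}}(y')|\leq2d\varepsilon$.

Choose a near-maximizer $y^{(j)}$ for each supremum. By continuity we may assume that the tuple $y^*=(y^{(j)}_j)_j$ is separated. Then $\sum_jw_{\{j\}}(y^{(j)})\leq\sum_jw_{\{j\}}(y^*)+2d^2\varepsilon\leq1+2d^2\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:speed}
For any $|\Theta|\geq2$, any directed network, any rational profile and any stationary environment,
\[
\min_i\mathbf{r}_i\leq R^*\quad\PP_\theta\text{-almost surely.}
\]
In particular, if all agents have the same experiment, some agent learns no faster than she would alone. On a connected undirected network with self-loops, random imitation brings all the rates arbitrarily close to $R^*$.
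\end{theorem}

\begin{proof}
\emph{Selections.} Finite signals are not generic, so we first construct the selections by a limit. Feed the rules the values $\blam_{i,t}+\boldsymbol\zeta_{i,t}/m$, where the $\boldsymbol\zeta_{i,t}$ are independent and uniform on $[0,1]^k$. These values are almost surely generic, so Lemma~\ref{lem:disjoint} defines selections without double counting. Each belief is bounded uniformly in $m$. Hence the joint laws of the unperturbed signals, the selections and the beliefs have a weak limit point as $m\to\infty$. Since the rules are continuous, signals and beliefs have their true joint law in this limit. Equation \eqref{eq:select} and the absence of double counting also pass to the limit. We work with this limit law.

\emph{No path of imitations is unusually lucky.} By the minimax theorem there is a probability vector $q$ on the false states such that $\sum_aq_aD_i(a)\leq R^*$ for all $i$. Fix $c>0$ and put $\varepsilon_s=e^{-cs}$. For $T<t$, let $E_{T,t}$ be the event that $\bphi_{j,s}\in Y_{\varepsilon_s}$ for all $j$ and all $T\leq s<t$, and that some sequence of agents $i_T,\ldots,i_t$ satisfies
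\begin{equation}\label{eq:path}
\bJ_{i_s,s}=\{i_{s-1}\}\ \ (T<s\leq t),\qquad
-\sum_{s=T+1}^tq\cdot\blam_{i_s,s}>(R^*+c)(t-T).
\end{equation}
Let $P^{(s)}_{ij}$ be the supremum in Lemma~\ref{lem:corner} for the rule $K_{i,s}$, the neighbor $j$ and $\varepsilon=\varepsilon_{s-1}$. In a perturbed process, condition on all the signal values. The probability that the beliefs stay in the sets $Y_{\varepsilon_s}$ and the selections follow a given sequence is at most $\prod_sP^{(s)}_{i_si_{s-1}}$. These deterministic products sum over all sequences to at most
\[
C=n\prod_{s\geq0}(1+2n^2\varepsilon_s)<\infty .
\]
For a given sequence, the terms $-q\cdot\blam_{i_s,s}$ are independent and bounded, with means at most $R^*$. By Hoeffding's inequality, $E_{T,t}$ has probability at most $Ce^{-c'(t-T)}$ for some $c'>0$, uniformly in $m$. The event is open, because signals and selections are discrete, so the bound holds for the limit law too. By the Borel--Cantelli lemma, almost surely, for every $T$ only finitely many of the events $E_{T,t}$ occur.

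\emph{Some agent is always at the end of such a path.} Suppose that $\min_i\mathbf{r}_i>R^*+2c$. Then for all large $t$ and all $i$,
\begin{equation}\label{eq:fast}
\sum_{a\geq1}e^{\bphi_{i,t}(a)}<e^{-(R^*+2c)t}.
\end{equation}
Signals are bounded, so after some time $T_0$ no agent selects the empty set. For $t\geq T_0$, let $\kappa_{i,t}$ be the number of time-$T_0$ elements in the ancestry of $(i,t)$. For $t>T_0$,
\[
\kappa_{i,t}=\sum_{j\in\bJ_{i,t}}\kappa_{j,t-1},\qquad1\leq\kappa_{i,t}\leq n,
\]
where the upper bound holds because there is no double counting. So $\min_i\kappa_{i,t}$ is nondecreasing and bounded. Choose $T\geq T_0$ from which it is constant and \eqref{eq:fast} holds.

An agent who attains the minimum at a time $t>T$ has selected exactly one neighbor, and that neighbor attained the minimum at time $t-1$. Tracing back gives a sequence that satisfies the first condition in \eqref{eq:path}, with
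\[
\bphi_{i_t,t}=\bphi_{i_T,T}+\sum_{s=T+1}^t\blam_{i_s,s}.
\]
By \eqref{eq:fast}, $-q\cdot\bphi_{i_t,t}>(R^*+2c)t$. So $E_{T,t}$ occurs for all large $t$, which has probability zero. Letting $c\downarrow0$ proves the bound.

For the last claim, on a connected undirected network with self-loops every positive $\pi$ is the stationary distribution of an irreducible Metropolis matrix. Apply \eqref{eq:rate}, whose proof holds for any number of states.
\end{proof}

As in \cite{Brandl}, the bound must be stated for the slowest agent. If $n-1$ agents learn in isolation and the last one adds up their reports, the profile is rational and the last agent is fast.

\paragraph{A Little More Recall.} The limit in Theorem~\ref{thm:speed} comes from forgetting, and not from ignorance of the environment alone. On a connected undirected network, fix a spanning tree with degrees $d_i$ and distances $d(i,j)$. Let each agent recall her previous signal and her belief of two periods ago, and put
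\[
\bphi_{i,t}=\blam_{i,t}+\blam_{i,t-1}+\sum_{j:\,d(i,j)=1}\bphi_{j,t-1}-(d_i-1)\bphi_{i,t-2},
\]
where terms with negative times are zero. This is belief propagation \citep{Pearl}. For each $j\neq i$, one neighbor of $i$ in the tree is closer to $j$ and the other $d_i-1$ are farther. Induction on $t$ therefore gives
\[
\bphi_{i,t}=\sum_j\ \sum_{s\leq t-d(i,j)}\blam_{j,s}.
\]
These beliefs are calibrated in every environment. In a stationary one, every agent has the centralized rate $\min_{\check\theta\neq\theta}\sum_jD_j(\check\theta)$, which equals $nR^*$ when the experiments are identical.

\paragraph{Concluding Remarks.} With three or more states, a memoryless agent can be exactly Bayesian without knowing how informative her neighbors' sources were only by selecting reports that share no source. If the agents repeat their rules and all of them learn, each must imitate one neighbor at random. The log-linear rule describes such a society on average. For any number of states, its slowest member is held to one signal per period.

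These conclusions have three limits. First, they concern exact calibration. A log-linear rule can pool much more evidence, at the price of misstating its confidence. Second, they use the assumption that every agent applies Bayes rule to her own signal. On a complete network with self-loops, if one agent always discards her signal, everyone can subtract her report and recover the fresh signals of the rest; this is the anti-imitation of \cite{ER}. Third, for two states and randomized rules tailored to one network we have proved Lemma~\ref{lem:disjoint} and Theorem~\ref{thm:speed}, but not the uniqueness in Theorem~\ref{thm:unique}. That case remains open.

\begin{thebibliography}{99}

\bibitem[Brandl(2025)]{Brandl}
F.~Brandl. The social learning barrier. arXiv:2504.12136, 2025.

\bibitem[Dasaratha and He(2026)]{DH}
K.~Dasaratha and K.~He. Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116, 2019; revised 2026.

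\bibitem[Dawid et~al.(1995)]{DDM}
A.~P. Dawid, M.~H. DeGroot and J.~Mortera. Coherent combination of experts' opinions. \emph{Test}, 4:263--313, 1995.

\bibitem[DeGroot(1974)]{DeGroot}
M.~H. DeGroot. Reaching a consensus. \emph{Journal of the American Statistical Association}, 69:118--121, 1974.

\bibitem[Eyster and Rabin(2014)]{ER}
E.~Eyster and M.~Rabin. Extensive imitation is irrational and harmful. \emph{Quarterly Journal of Economics}, 129:1861--1898, 2014.

\bibitem[Gibbard(1977)]{Gibbard}
A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica}, 45:665--681, 1977.

\bibitem[Gr\"unwald and Halpern(2003)]{GH}
P.~D. Gr\"unwald and J.~Y. Halpern. Updating probabilities. \emph{Journal of Artificial Intelligence Research}, 19:243--278, 2003.

\bibitem[Huang et~al.(2024)]{HST}
W.~Huang, P.~Strack and O.~Tamuz. Learning in repeated interactions on networks. \emph{Econometrica}, 92:1--27, 2024.

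\bibitem[Jadbabaie et~al.(2012)]{JMST}
A.~Jadbabaie, P.~Molavi, A.~Sandroni and A.~Tahbaz-Salehi. Non-Bayesian social learning. \emph{Games and Economic Behavior}, 76:210--225, 2012.

\bibitem[Kari and Szabados(2020)]{KS}
J.~Kari and M.~Szabados. An algebraic geometric approach to Nivat's conjecture. \emph{Information and Computation}, 271, 2020.

\bibitem[Kayaalp et~al.(2022)]{Kayaalp}
M.~Kayaalp, Y.~\.{I}nan, E.~Telatar and A.~H. Sayed. On the arithmetic and geometric fusion of beliefs for distributed inference. arXiv:2204.13741, 2022.

\bibitem[Molavi et~al.(2018)]{MTJ}
P.~Molavi, A.~Tahbaz-Salehi and A.~Jadbabaie. A theory of non-Bayesian social learning. \emph{Econometrica}, 86:445--490, 2018.

\bibitem[Oukaci et~al.(2026)]{Oukaci}
S.~Oukaci, P.~Rodr\'iguez Farr\'es and J.~Cerquides. Non-Bayesian social learning with heterogeneous and time-varying aggregation rules. arXiv:2610.13611, 2026.

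\bibitem[Pearl(1988)]{Pearl}
J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem[Rahimian and Jadbabaie(2015a)]{RJa}
M.~A. Rahimian and A.~Jadbabaie. Learning without recall: A case for log-linear learning. arXiv:1509.08990, 2015.

\bibitem[Rahimian and Jadbabaie(2015b)]{RJb}
M.~A. Rahimian and A.~Jadbabaie. Learning without recall in directed circles and rooted trees. \emph{American Control Conference}, 2015. arXiv:1611.08791.

\bibitem[Rahimian et~al.(2015)]{RSJ}
M.~A. Rahimian, S.~Shahrampour and A.~Jadbabaie. Learning without recall by random walks on directed graphs. arXiv:1509.04332, 2015.

\bibitem[Ranjan and Gneiting(2010)]{RG}
R.~Ranjan and T.~Gneiting. Combining probability forecasts. \emph{Journal of the Royal Statistical Society, Series B}, 72:71--91, 2010.

\bibitem[Rubin(1976)]{Rubin}
D.~B. Rubin. Inference and missing data. \emph{Biometrika}, 63:581--592, 1976.

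\end{thebibliography}

\end{document}
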